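\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{itemsep=0pt,topsep=2pt,label=(\alph*)}

\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\OP{\mathcal{O}_P}
\def\mat{\mathrm{mat}}\def\vec{\mathrm{vec}}\def\row{\mathrm{row}}
\def\tp{\intercal}
\def\cX{\mathcal{X}}\def\cG{\mathcal{G}}\def\cF{\mathcal{F}}\def\cE{\mathcal{E}}
\def\wh#1{\widehat{#1}}\def\wt#1{\widetilde{#1}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bF{\mathbf{F}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}\def\bJ{\mathbf{J}}\def\bL{\mathbf{L}}\def\bM{\mathbf{M}}
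\def\bN{\mathbf{N}}\def\bO{\mathbf{O}}\def\bQ{\mathbf{Q}}\def\bR{\mathbf{R}}
\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}\def\bW{\mathbf{W}}\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\be{\mathbf{e}}\def\bff{\mathbf{f}}
\def\bg{\mathbf{g}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}\def\bz{\mathbf{z}}\def\zero{\mathbf{0}}
\def\bSigma{\boldsymbol{\Sigma}}\def\bOmega{\boldsymbol{\Omega}}
\def\bPhi{\boldsymbol{\Phi}}\def\bTheta{\boldsymbol{\Theta}}
\def\bDelta{\boldsymbol{\Delta}}\def\bzeta{\boldsymbol{\zeta}}\def\bi{\boldsymbol{i}}

\title{A Short Proof of the Convergence Rates\\ for Multi-order Tensor Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of \citet{Cen}: the rates of convergence for the global loadings, local loadings, core factors and components of a multi-order tensor factor model. Both loading estimators are left singular vectors of a low-rank matrix plus a remainder. One elementary perturbation inequality reduces each rate to three norms of that remainder, and these follow from second-moment calculations. The argument covers all tensor orders and all relative sizes of the dimensions. For tensors of order at least two, it also sharpens the global rate and removes one term from the local rate. One moment assumption admits two readings. We use the one on which the original proof relies, and show that the choice matters only for vector series, where the other reading makes the loading rates false.
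\end{abstract}

\noindent{\sl Keywords and phrases:} Global factors; multilevel factor models; singular subspace perturbation; tensor time series.

\noindent{\sl MSC subject classification:} 62H25, 62M10

\tableofcontents

\section{Introduction}

Factor models summarize a high-dimensional time series by a few latent processes. Their theory was developed first for vectors \citep{Bai,Lam} and later for tensors \citep{Chen,Barigozzi}. When the data come in groups, one also wants to separate the factors that link the groups from those confined to one group. \citet{Choi} did this for vectors and \citet{Zhang} for matrices. \citet{Cen} allowed the groups, called threads, to be tensors of different orders whose global factors are merely correlated. More recently, \citet{Liu} used the same projection step for the local loadings in a matrix model with main effects, under different assumptions.

The main result of \citet{Cen} is a chain of three rates, Theorems~2--4 there, for the global loadings, the local loadings, and the factors and components. The only proof we know is the original one. It rests on eight lemmas and expands three sample moment matrices into nine terms each. It also imports a perturbation lemma from \citet{Lam}, the Davis--Kahan theorem, and noise estimates from \citet{Barigozzi}.

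We prove the whole chain without these expansions and without the imported results. Each matrix whose eigenvectors are taken has the form $\bZ\bZ^\tp$ with $\bZ=\bW\bJ+\bN$, where $\bW$ is the normalized loading matrix. The estimation error is then at most a constant times
\begin{equation}\label{eq:rho}
\rho:=\|\bN\bJ^\tp\|+\|\bN\|\,\|\bW^\tp\bN\|.
\end{equation}
Working with $\bZ$ saves effort in three ways. First, for the global loadings $\bZ$ is a matrix of sample covariances, so the rate $1/T$ comes from adding up variances. Second, for the local loadings the estimated projection can be dropped from the noise in $\|\bN\|$ and $\|\bW^\tp\bN\|$, because a projection does not increase norms. This replaces the analysis of the quadratic noise term. Third, the same inequality supplies the alignment matrix and its near-orthogonality, so no separate lemmas on sample eigenvalues are needed. Table~\ref{tab} compares the two proofs.

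\begin{table}[ht]\centering
\caption{Ingredients of the proofs of the three rates.}\label{tab}
\begin{tabular}{@{}lll@{}}\toprule
 & \citet{Cen} & This paper\\\midrule
Lemmas & 8 & 2\\
Nine-term expansions & 3 & None\\
Eigenvector perturbation & Three separate arguments & Lemma~\ref{lem:pert}\\
Noise estimates & Partly quoted & Lemma~\ref{lem:noise}\\
Fourth-order summability conditions & 4 & 1\\\bottomrule
\end{tabular}
\end{table}

The tools are classical. The bound \eqref{eq:rho} is a version of the one-sided perturbation bound of \citet[Theorem~1]{Cai}, which refines \citet{Davis} and \citet{Wedin}. We prove it in a few lines from the eigenvector identity of \citet{Bai}. \citet{BaiNg} simplified the theory of vector factor models in a similar spirit, and our Lemma~\ref{lem:noise} consists of standard calculations of the kind found there. The view of a covariance-based loading estimator as a singular value decomposition appears in \citet{Chen}. Our contribution is the reduction of the present problem to these tools, including the treatment of the estimated projection. The model, estimators and assumptions are those of \citet{Cen}. We do not revisit that paper's results on identification, factor numbers or subsampling.

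Section~\ref{sec:model} recalls the model and estimators, and Section~\ref{sec:results} states the assumptions and theorems. Section~\ref{sec:further} gives two complements that the main proof does not use, and Section~\ref{sec:conclusion} closes the discussion. The main proof is in Appendices~\ref{app:lemmas} and \ref{app:theorems}.

As for notation, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\lambda_i$ the $i$th largest eigenvalue, and $\mat_k$ the mode-$k$ unfolding. We write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. Given one matrix $\bU_j$ for each mode $j$, we put $\bU=\otimes_j\bU_j$ and $\bU_{-k}=\otimes_{j\ne k}\bU_j$, with indices in descending order and an empty product equal to~$1$. The same convention applies to other letters. Constants $c$ and $C$ do not depend on the sample size, the dimensions or any index.

\section{Multi-order Tensor Factor Models}\label{sec:model}

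\subsection{Model setup}

We observe a fixed number $M\ge2$ of threads $\{\cX_t^{(m)}\}_{t\in[T]}$. We study one thread $m$ and omit its label, while quantities of another thread $n$ carry the superscript $(n)$. The observation $\cX_t$ has order $K$ and dimension $p_1\times\dots\times p_K$, and
\[
\cX_t=\cG_t\times_{k=1}^K\bA_k+\cF_t\times_{k=1}^K\bB_k+\cE_t=:\cX_{G,t}+\cX_{F,t}+\cE_t .
\]
Here $\cG_t$ and $\cF_t$ are the global and local core factors, $\bA_k\in\R^{p_k\times r_k}$ and $\bB_k\in\R^{p_k\times u_k}$ are deterministic loadings, and $\cE_t$ is noise. The factor numbers $r_k,u_k\ge1$ are fixed and known. Every thread follows such a model, with its own order and dimensions.

Put $p=\prod_kp_k$, $p_{-k}=p/p_k$, $\bU_k=\bA_k/\sqrt{p_k}$ and $\bV_k=\bB_k/\sqrt{p_k}$. For a given mode $k$, let $\bY_t$, $\bG_t$, $\bF_t$ and $\bE_t$ be the mode-$k$ unfoldings of $\cX_t/\sqrt p$, $\cG_t$, $\cF_t$ and $\cE_t/\sqrt p$. Let $\by_t$, $\bg_t$, $\bff_t$ and $\be_t$ be the vectorizations of the same four tensors. Then
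\begin{equation}\label{eq:model}
\bY_t=\bU_k\bG_t\bU_{-k}^\tp+\bV_k\bF_t\bV_{-k}^\tp+\bE_t,\qquad
\by_t=\bU\bg_t+\bV\bff_t+\be_t .
\end{equation}

\subsection{Estimation of the loading matrices}

The global estimator is $\wh\bA_k=\sqrt{p_k}\,\wh\bU_k$, where $\wh\bU_k$ holds the $r_k$ leading orthonormal eigenvectors of
\[
\wh\bSigma_k=\sum_{n\ne m}\sum_{\bi}\wh\bOmega_{n,\bi}\wh\bOmega_{n,\bi}^\tp,\qquad
\wh\bOmega_{n,\bi}=\frac1T\sum_{t=1}^T\mat_k(\cX_t)\,(\cX_t^{(n)})_{\bi},
\]
and $\bi$ runs over the entries of thread $n$. Define the projections $\bQ_k=\bI-\bU_k\bU_k^\tp$ and $\wh\bQ_k=\bI-\wh\bU_k\wh\bU_k^\tp$. The latter is written $\wh\bA_{m,k,\perp}\wh\bA_{m,k,\perp}^\tp$ in \citet{Cen}. The local estimator is $\wh\bB_k=\sqrt{p_k}\,\wh\bV_k$, where $\wh\bV_k$ holds the $u_k$ leading orthonormal eigenvectors of
\[
\wh\bSigma_{B,k}=\frac1T\sum_{t=1}^T\bY_t\wh\bQ_{-k}\bY_t^\tp\quad(K\ge2),\qquad
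\wh\bSigma_{B,1}=\frac1T\sum_{t=1}^T\wh\bQ_1\bY_t\bY_t^\tp\wh\bQ_1\quad(K=1).
\]
Let $\wh\bD_k$ be the diagonal matrix of the corresponding eigenvalues.

\subsection{Estimation of the factors and components}

In this notation, the least squares estimators (2.10) and (2.11) of \citet{Cen} are
\begin{equation}\label{eq:ls}
\wh\bff_t=(\wh\bV^\tp\wh\bQ\wh\bV)^{-1}\wh\bV^\tp\wh\bQ\by_t,\qquad
\wh\bg_t=\wh\bU^\tp(\by_t-\wh\bV\wh\bff_t).
\end{equation}
The components are estimated by $\vec(\wh\cX_{G,t})=\sqrt p\,\wh\bU\wh\bg_t$ and $\vec(\wh\cX_{F,t})=\sqrt p\,\wh\bV\wh\bff_t$.

\section{Assumptions and Theoretical Results}\label{sec:results}

\subsection{Main assumptions}

The sample size and the dimensions tend to infinity at arbitrary relative rates. The conditions below hold for every thread $m$, mode $k$, time $t$ and other thread $n\ne m$. They are numbered as in \citet{Cen}.

\begin{assumption}[Identification]\label{a1}
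The entries of $\cG_t$ and $\cF_t$ are centered and uncorrelated with the entries of $\cF_t^{(n)}$.
\end{assumption}

\begin{assumption}[Loadings]\label{a2}
(a) The entries of $\bA_k$ and $\bB_k$ are bounded. (b) The columns of $(\bU_k,\bV_k)$ are orthonormal.
\end{assumption}

\begin{assumption}[Factors]\label{a3}
(a) The entries of $\cG_t$ and $\cF_t$ have bounded fourth moments. (b) $T^{-1}\sum_t\bF_t\bF_t^\tp$ converges in probability to a positive definite matrix $\bSigma_{F,k}$. (c) The matrix $\bPhi_n=\E(\bG_t\otimes\bg_t^{(n)\tp})$ does not depend on $t$, and its $r_k$ singular values are bounded away from zero and infinity.
\end{assumption}

\begin{assumption}[Noise]\label{a4}
Write $\varepsilon_{t,ij}=\mat_k(\cE_t)_{ij}$. (a) These variables are centered and have bounded fourth moments. Moreover, for all $i$, $i'$ and $j$,
\[
\text{(b)}\ \ \sum_{s,l,h}|\E(\varepsilon_{t,ij}\varepsilon_{s,lh})|\le c,\qquad
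\text{(c)}\ \ \sum_{s,h}|\mathrm{Cov}(\varepsilon_{t,ij}\varepsilon_{t,i'j},\ \varepsilon_{s,ih}\varepsilon_{s,i'h})|\le c .
\]
\end{assumption}

\begin{assumption}[Dependence across threads]\label{a5}
(a) The entries of $\cG_t$, $\cF_t$ and $\cE_t$ are uncorrelated with the entries of $\cE_t^{(n)}$. (b) If $\xi_t$ is a given entry of $\cG_t$, $\cF_t$ or $\cE_t$, and $\xi_t'$ is a given entry of $\cG_t^{(n)}$, $\cF_t^{(n)}$ or $\cE_t^{(n)}$, then $\mathrm{Var}(T^{-1/2}\sum_t\xi_t\xi'_t)\le c$.
\end{assumption}

\begin{assumption}[Dependence within threads]\label{a6}
For all deterministic unit vectors $\bv$ and $\bw$,
\[
\text{(a)}\ \ \E\Big\|\frac1{\sqrt T}\sum_t\{\bv^\tp\mat_k(\cE_t)\bw\}\bF_t\Big\|_F^2\le c,\qquad
\text{(b)}\ \ \E\Big\|\frac1{\sqrt T}\sum_t\bG_t\otimes\bF_t\Big\|_F^2\le c .
\]
\end{assumption}

We have left out the conditions we do not use. The original Assumption~4(c) has four inequalities, the first of which implies ours, and the original Assumption~6 has a third part.

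Assumption~\ref{a5}(b) needs a comment. For products involving noise, \citet{Cen} prints the bound for an entry of $\cX_t$ times an entry of $\cE_t^{(n)}$. The proof of Lemma~1 there applies it separately to $\cG_t$, $\cF_t$ and $\cE_t$, which is the form stated above. Nothing is lost by this choice: Section~\ref{sec:reading} shows that each assertion below either holds under the printed form too, or is false under it.

\subsection{Theoretical results}

We begin with the global loadings, on which the other estimators depend.

\begin{theorem}[Global loadings]\label{thm:global}
Under Assumptions~\ref{a1}--\ref{a5}, for each $k\in[K]$ there is an orthogonal matrix $\bH_{A,k}$ such that
\[
\frac1{p_k}\|\wh\bA_k-\bA_k\bH_{A,k}\|_F^2=\OP\Big(\frac1{T\vee p_{-k}}+\frac1{Tp_k}\Big)=\OP\Big(\frac1T\Big).
\]
\end{theorem}

The second bound is Theorem~2 of \citet{Cen}. The first is smaller when $p_{-k}/T\to\infty$. For the local loadings, define the alignment matrix
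\begin{equation}\label{eq:H}
\wh\bH_k=\Big(\frac1T\sum_{t=1}^T\bF_t\bV_{-k}^\tp\wh\bQ_{-k}\bV_{-k}\bF_t^\tp\Big)\bV_k^\tp\wh\bV_k\wh\bD_k^{-1}.
\end{equation}
This is the matrix $\wh\bH_{m,k}$ of \citet{Cen} when $K\ge2$, and the matrix $\wt\bH_{m,1}$ when $K=1$.\footnote{The printed formula for $\wt\bH_{m,1}$ has a second factor $\bB_{m,1}^\tp$, a misprint since the dimensions do not match. It also has a factor $\wh\bQ_1$, which can be omitted because $\wh\bQ_1\wh\bV_1=\wh\bV_1$ whenever $\wh\bD_1$ is invertible.}

\begin{theorem}[Local loadings]\label{thm:local}
Under Assumptions~\ref{a1}--\ref{a6}, for each $k\in[K]$ there is an orthogonal matrix $\bO_k$ such that
\[
\frac1{p_k}\|\wh\bB_k-\bB_k\wh\bH_k\|_F^2+\|\wh\bH_k-\bO_k\|^2=\OP\Big(\frac1{p_k^2}+\frac1{Tp_k}+\frac1{Tp_{-k}}\Big).
\]
In particular, $\wh\bH_k\wh\bH_k^\tp=\bI+o_P(1)$. For $K=1$ the rate is $1/p_1^2+1/T$.
\end{theorem}

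\begin{theorem}[Core factors and components]\label{thm:factor}
Let Assumptions~\ref{a1}--\ref{a6} hold. Put $\delta^2=\sum_kp_k^{-2}+T^{-1}+p^{-1}$, $\wh\bH=\otimes_k\wh\bH_k$ and $\bH_A=\otimes_k\bH_{A,k}$. For each $t\in[T]$, the four errors
\[
\|\wh\bff_t-\wh\bH^\tp\bff_t\|^2,\quad
\|\wh\bg_t-\bH_A^\tp\bg_t\|^2,\quad
\frac1p\|\wh\cX_{F,t}-\cX_{F,t}\|_F^2,\quad
\frac1p\|\wh\cX_{G,t}-\cX_{G,t}\|_F^2
\]
are $\OP(\delta^2)$. For $K=1$ the rate is $1/T+1/p_1$.
\end{theorem}

Theorems~\ref{thm:local} and \ref{thm:factor} contain all parts of Theorems~3 and 4 of \citet{Cen}.

\begin{remark}[Why the sharper global rate is used]
The original proof replaces $\wh\bQ_{-k}$ by $\bQ_{-k}$ in the cross terms involving $\bF_t$; see the proof of Lemma~6 there. The rate $1/T$ alone does not justify this when $T$ is small relative to the dimensions. Take $K=2$, no noise, and scalar factors $g_t,f_t$ that are independent standard normal. Suppose we were given $\wh\bU_2=\bU_2\cos\theta+\bV_2\sin\theta$ with $\theta=T^{-1/2}$. In the basis $(\bU_1,\bV_1)$, the matrix $\wh\bSigma_{B,1}$ would tend to $\mathrm{diag}(0,1)$, with off-diagonal entry $-\sin\theta\cos\theta\,T^{-1}\sum_tg_tf_t$. The squared error of $\wh\bV_1$ would then have order $T^{-2}$, however large $p_1$ and $p_2$ were. The first bound in Theorem~\ref{thm:global} supplies the missing information.
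\end{remark}

\section{Further Discussion}\label{sec:further}

\subsection{The classical rate for the local loadings}

Theorem~\ref{thm:local} has one more term, $1/(Tp_k)$, than the rate of mode-wise principal components in a single tensor factor model \citep{Barigozzi}. A short additional argument removes it.

\begin{theorem}\label{thm:sharp}
Under Assumptions~\ref{a1}--\ref{a6}, for each $k\in[K]$,
\[
\frac1{p_k}\|\wh\bB_k-\bB_k\wh\bH_k\|_F^2=\OP\Big(\frac1{p_k^2}+\frac1{Tp_{-k}}\Big).
\]
\end{theorem}

\subsection{The two readings of Assumption~\ref{a5}(b)}\label{sec:reading}

Read literally, Assumption~5(b) of \citet{Cen} bounds $\mathrm{Var}(T^{-1/2}\sum_t\xi_t\xi_t')$, for all $m\ne n$, in two cases only. In the first, $\xi_t$ and $\xi_t'$ are entries of factors of threads $m$ and $n$. In the second, they are entries of $\cX_t$ and $\cE_t^{(n)}$. We call this the \emph{printed form}. It permits cancellation between the summands of $\cX_t$.

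\begin{claim}\label{claim}
Replace Assumption~\ref{a5}(b) by its printed form.
\begin{enumerate}
\item If $K\ge2$, Theorems~\ref{thm:global}--\ref{thm:sharp} still hold. If $K=1$, Theorem~\ref{thm:factor} still holds.
\item If $K=1$, the loading rates in Theorems~\ref{thm:global} and \ref{thm:local} can fail, even when all the other assumptions of \citet{Cen} hold.
\end{enumerate}
\end{claim}

\section{Conclusion}\label{sec:conclusion}

The rates for the multi-order tensor factor model follow from one perturbation inequality and three moment bounds on the noise. The sharper rates use the exact orthogonality of the global and local loadings in every mode. We have not studied how they change when that condition is relaxed or when the factors are weak.

\appendix
\section{Proof of theorems and auxiliary results}

We use the following facts without comment. Moment bounds give $\OP$ bounds by Markov's inequality. All entries of the observations have bounded second moments. The spectral and Frobenius norms are equivalent for matrices with a fixed number of columns. Finally, replacing one factor at a time shows that $\|\otimes_j\bM_j-\otimes_j\bM_j'\|\le C\sum_j\|\bM_j-\bM_j'\|$ for matrices of bounded spectral norm.

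\subsection{Lemmas with their proofs}\label{app:lemmas}

\begin{lemma}[Perturbation]\label{lem:pert}
Let $\bZ=\bW\bJ+\bN$, where $\bW$ has $d$ orthonormal columns. Suppose that $\|\bN\|+\|\bN\bJ^\tp\|=o_P(1)$ and that, for a constant $\gamma>0$, $\lambda_d(\bJ\bJ^\tp)\ge\gamma$ with probability tending to one. Let $\wh\bW$ hold the $d$ leading orthonormal eigenvectors of $\bZ\bZ^\tp$, let $\bD$ be the diagonal matrix of their eigenvalues, and put
\[
\bH=\bJ\bJ^\tp\bW^\tp\wh\bW\bD^{-1},\qquad \rho=\|\bN\bJ^\tp\|+\|\bN\|\,\|\bW^\tp\bN\|.
\]
Then there is an orthogonal matrix $\bO$ such that, with probability tending to one, $\|\bD^{-1}\|\le C$ and each of $\|\wh\bW-\bW\bH\|$, $\|\bH-\bO\|$ and $\|\wh\bW-\bW\bO\|$ is at most $C\rho$.
\end{lemma}

\begin{proof}
Let $\bR=\bZ\bZ^\tp-\bW\bJ\bJ^\tp\bW^\tp=\bW\bJ\bN^\tp+\bN\bJ^\tp\bW^\tp+\bN\bN^\tp$. Then $\|\bR\|=o_P(1)$ and $\|\bR\bW\|\le2\rho$. Work on the event where $\lambda_d(\bJ\bJ^\tp)\ge\gamma$ and $\|\bR\|\le\gamma/3$. Weyl's inequality gives $\lambda_d(\bZ\bZ^\tp)\ge\gamma-\|\bR\|$, so $\|\bD^{-1}\|\le3/(2\gamma)$.

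Put $\bDelta=\wh\bW-\bW\bH$. The equation $\bZ\bZ^\tp\wh\bW=\wh\bW\bD$ says that $\bDelta=\bR\wh\bW\bD^{-1}$. Substituting $\wh\bW=\bW\bW^\tp\wh\bW+(\bI-\bW\bW^\tp)\bDelta$ yields
\[
\|\bDelta\|\le\frac3{2\gamma}\Big(2\rho+\frac\gamma3\|\bDelta\|\Big),\qquad\text{hence}\qquad\|\bDelta\|\le\frac{6\rho}\gamma .
\]
Since $\bW$ and $\wh\bW$ preserve lengths, all singular values of $\bH$ are within $\|\bDelta\|$ of $1$. Replacing them by $1$ gives an orthogonal $\bO$ with $\|\bH-\bO\|\le\|\bDelta\|$, and then $\|\wh\bW-\bW\bO\|\le2\|\bDelta\|$.
\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
Let $\bL$ and $\bL'$ be deterministic, and put $\nu_k=p_k^{-1}+(Tp_{-k})^{-1/2}$. Assumption~\ref{a4} implies (a) and (b), and Assumption~\ref{a6}(a) implies (c):
\begin{enumerate}
\item $\E\|\bL'\bE_t\bL\|_F^2\le c\|\bL'\|_F^2\|\bL\|_F^2/p$;
\item $\|T^{-1}\sum_t\bE_t\bE_t^\tp\|=\OP(\nu_k)$;
\item $\E\|T^{-1}\sum_t(\bE_t\bL)\otimes\bF_t\|_F^2\le c\|\bL\|_F^2/(Tp_{-k})$.
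\end{enumerate}
\end{lemma}

\begin{proof}
(a) The spectral norm of a symmetric matrix is at most its largest absolute row sum. By Assumption~\ref{a4}(b), the covariance matrix of $\be_t$ therefore has norm at most $c/p$. Thus $\E(\bv^\tp\bE_t\bw)^2\le c\|\bv\|^2\|\bw\|^2/p$. Sum over the rows $\bv^\tp$ of $\bL'$ and the columns $\bw$ of $\bL$.

(b) The $(i,i')$ entry of the matrix is $(Tp)^{-1}\sum_{t,j}\varepsilon_{t,ij}\varepsilon_{t,i'j}$. By Assumption~\ref{a4}(b), the mean of the matrix has absolute row sums at most $c/p_k$. By Assumption~\ref{a4}(c), each of the $p_k^2$ entries has variance at most $cTp_{-k}/(Tp)^2$, and these bounds add up to $c/(Tp_{-k})$.

(c) Apply Assumption~\ref{a6}(a), summing over the $p_k$ coordinate vectors $\bv$ and, after rescaling, over the columns $\bw$ of $\bL$. This gives $cp_k\|\bL\|_F^2/(Tp)$.
\end{proof}

\subsection{Proof of the main theorems}\label{app:theorems}

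\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $q=\sum_{n\ne m}p^{(n)}$. Stack the vectors $\vec(\cX_t^{(n)})/\sqrt q$, $n\ne m$, into $\bz_t\in\R^q$, so that $\E\|\bz_t\|^2\le C$. Put $\bC_Y=T^{-1}\sum_t\bY_t\otimes\bz_t^\tp$, and define $\bC_G$, $\bC_F$, $\bC_E$ in the same way from $\bG_t$, $\bF_t$, $\bE_t$. Then $\wh\bSigma_k=pq\,\bC_Y\bC_Y^\tp$, and \eqref{eq:model} gives $\bC_Y=\bU_k\bJ+\bN$ with
\[
\bJ=\bC_G(\bU_{-k}\otimes\bI_q)^\tp,\qquad \bN=\bV_k\bC_F(\bV_{-k}\otimes\bI_q)^\tp+\bC_E .
\]

The matrices $\bC_F$ and $\bC_E$ have mean zero by Assumptions~\ref{a1} and \ref{a5}(a). An entry of $\cX_t^{(n)}$ is a noise entry plus a linear combination, with bounded coefficients, of a fixed number of factor entries. By Assumption~\ref{a5}(b), the $\mathcal O(q)$ entries of $\bC_G$ and $\bC_F$ thus have variance at most $C/(Tq)$, and the $pq$ entries of $\bC_E$ have variance at most $C/(Tpq)$. Hence
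\begin{equation}\label{eq:var}
\|\bC_G-\E\bC_G\|+\|\bC_F\|+\|\bC_E\|=\OP(T^{-1/2}).
\end{equation}
In thread $n$, only the global factor is correlated with $\bG_t$. The columns of $\E\bC_G$ that belong to this thread therefore form the matrix $(p^{(n)}/q)^{1/2}\bPhi_n(\bI\otimes\bU^{(n)})^\tp$, and
\[
(\E\bC_G)(\E\bC_G)^\tp=\sum_{n\ne m}\frac{p^{(n)}}q\,\bPhi_n\bPhi_n^\tp .
\]
By Assumption~\ref{a3}(c), the eigenvalues of this convex combination are bounded away from zero and infinity. Since $\bJ\bJ^\tp=\bC_G\bC_G^\tp$, \eqref{eq:var} shows that Lemma~\ref{lem:pert} applies with $\rho=\OP(T^{-1/2})$. Taking $\bH_{A,k}=\bO$ proves the rate $1/T$, which is the whole assertion when $K=1$.

For $K\ge2$ we have both $\bU_k^\tp\bV_k=\zero$ and $\bV_{-k}^\tp\bU_{-k}=\zero$. The local factor then drops out of two of the three norms in $\rho$:
\[
\bU_k^\tp\bN=\bU_k^\tp\bC_E,\qquad\bN\bJ^\tp=\bC_E(\bU_{-k}\otimes\bI_q)\bC_G^\tp .
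\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:noise}(a), for deterministic $\bL$ and $\bL'$,
\begin{equation}\label{eq:CE}
\E\|\bL'\bC_E(\bL\otimes\bI_q)\|_F\le\frac1T\sum_t\E\big(\|\bL'\bE_t\bL\|_F\|\bz_t\|\big)\le\frac{C\|\bL'\|_F\|\bL\|_F}{\sqrt p}.
\end{equation}
Take $(\bL',\bL)=(\bU_k^\tp,\bI)$ and $(\bI,\bU_{-k})$, and recall that $\|\bC_E\|=\OP(T^{-1/2})$. This gives
\begin{equation}\label{eq:two}
\|\bU_k^\tp\bN\|^2=\OP\Big(\frac1{T\vee p_k}\Big),\qquad\|\bN\bJ^\tp\|^2=\OP\Big(\frac1{T\vee p_{-k}}\Big).
\end{equation}
Together with $\|\bN\|^2=\OP(1/T)$, these bound $\rho^2$ by the stated rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $\row(\bM_t)=T^{-1/2}(\bM_1,\dots,\bM_T)$ for a block row. Multiplying all blocks on the right by one projection does not increase its norm. The norms of $\row(\bG_t)$, $\row(\bF_t)$ and $\row(\bY_t)$ are $\OP(1)$, and $\|\row(\bE_t)\|^2=\OP(\nu_k)$ by Lemma~\ref{lem:noise}(b). For every mode $j$, Theorem~\ref{thm:global} gives
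\begin{equation}\label{eq:Q}
\|\wh\bQ_j-\bQ_j\|\le2\|\wh\bU_j-\bU_j\bH_{A,j}\|=\OP(T^{-1/2}\wedge\eta_j),\qquad\eta_j^2:=\frac1{p_j}+\frac1{p_{-j}}.
\end{equation}
We apply Lemma~\ref{lem:pert} with $\bW=\bV_k$ and $\bZ\bZ^\tp=\wh\bSigma_{B,k}$. In both cases below, $\bJ\bJ^\tp$ is the matrix in parentheses in \eqref{eq:H}, so $\bH=\wh\bH_k$. This matrix tends to $\bSigma_{F,k}$ in probability, by \eqref{eq:Q}, Assumption~\ref{a3}(b) and $\bQ_{-k}\bV_{-k}=\bV_{-k}$. It suffices to show that
\begin{equation}\label{eq:goal}
\|\bN\|=o_P(1)\qquad\text{and}\qquad\rho^2=\OP\Big(\nu_k^2+\frac1{Tp_k}\Big).
\end{equation}

\emph{The case $K=1$.} Take $\bZ=\wh\bQ_1\row(\bY_t)$. Since $\bQ_1\bY_t=\bV_1\bF_t+\bQ_1\bE_t$, we may take
\[
\bJ=\row(\bF_t),\qquad\bN=\bQ_1\row(\bE_t)+(\wh\bQ_1-\bQ_1)\row(\bY_t).
\]
Then $\|\bN\|^2=\OP(\nu_1)$. Also $\|\bN\bJ^\tp\|=\OP(T^{-1/2})$, by \eqref{eq:Q} and Lemma~\ref{lem:noise}(c) with $\bL=1$. Hence $\rho=\OP(\nu_1)$.

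\emph{The case $K\ge2$.} Put $\bM_t=\bU_k\bG_t\bU_{-k}^\tp+\bE_t$ and take
\[
\bZ=\row(\bY_t\wh\bQ_{-k}),\qquad\bJ=\row(\bF_t\bV_{-k}^\tp\wh\bQ_{-k}),\qquad\bN=\row(\bM_t\wh\bQ_{-k}).
\]
We have $\bQ_{-k}\bU_{-k}=\zero$ and $\bV_k^\tp\bM_t=\bV_k^\tp\bE_t$. By \eqref{eq:Q} and Lemma~\ref{lem:noise}(a),
\begin{equation}\label{eq:N}
\begin{split}
\|\bN\|^2&=\OP\big(\|\wh\bQ_{-k}\bU_{-k}\|^2+\nu_k\big)=\OP(T^{-1}+\nu_k),\\
\|\bV_k^\tp\bN\|^2&\le\frac1T\sum_t\|\bV_k^\tp\bE_t\|_F^2=\OP(1/p_k).
\end{split}
\end{equation}
As $1/p_k\le\nu_k$, the product of these two bounds has the order required in \eqref{eq:goal}.

It remains to bound $\bN\bJ^\tp=T^{-1}\sum_t\bM_t\wh\bQ_{-k}\bV_{-k}\bF_t^\tp$, in which $\wh\bQ_{-k}$ depends on the data. In each mode, factor
\[
\wh\bQ_j\bV_j=\bL_j\bTheta_j,\qquad\bL_j=(\bV_j,\ \eta_j\bI_{p_j}),\qquad
\bTheta_j=\begin{pmatrix}\bI_{u_j}\\ \eta_j^{-1}(\wh\bQ_j-\bQ_j)\bV_j\end{pmatrix}.
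\]
The random factor has $u_j$ columns, so $\|\bTheta_j\|_F=\OP(1)$ by \eqref{eq:Q}. The deterministic factor satisfies $\|\bU_j^\tp\bL_j\|=\eta_j$, and $\|\bL_j\|_F^2=u_j+p_j\eta_j^2\le Cp_j\eta_j^2$ because $p_j\eta_j^2\ge1$. Each entry of $\bN\bJ^\tp$ is a linear form in the entries of $\bTheta_{-k}$. Applying the Cauchy--Schwarz inequality to each of these forms, as in \citet[Lemma~4(b)]{Cen}, gives
\[
\|\bN\bJ^\tp\|_F\le\|\bTheta_{-k}\|_F\,\Big\|\frac1T\sum_t(\bM_t\bL_{-k})\otimes\bF_t\Big\|_F .
\]
No estimated quantity remains in the last sum. Use Assumption~\ref{a6}(b) for the first summand of $\bM_t$ and Lemma~\ref{lem:noise}(c) for the second:
\begin{equation}\label{eq:NJ}
\|\bN\bJ^\tp\|^2=\OP\Big(\frac{\|\bU_{-k}^\tp\bL_{-k}\|^2}T+\frac{\|\bL_{-k}\|_F^2}{Tp_{-k}}\Big)=\OP\Big(\frac1T\prod_{j\ne k}\eta_j^2\Big).
\end{equation}
Finally, $p_{-j}\ge p_k$ for $j\ne k$, so
\begin{equation}\label{eq:prod}
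\prod_{j\ne k}\eta_j^2\le\prod_{j\ne k}\Big(\frac1{p_j}+\frac1{p_k}\Big)\le\frac1{p_{-k}}+\frac{2^K}{p_k}.
\end{equation}
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Write $\simeq$ for equality up to $\OP(\delta)$ in spectral norm, and let $\bO=\otimes_k\bO_k$. Theorems~\ref{thm:global} and \ref{thm:local} give
\[
\wh\bU\simeq\bU\bH_A,\qquad\wh\bQ\simeq\bQ,\qquad\wh\bV\simeq\bV\bO,\qquad\wh\bH\simeq\bO .
\]
Since $\bQ\bV=\bV$, it follows that $\wh\bQ\wh\bV\simeq\bV\bO$ and $\wh\bV^\tp\wh\bQ\wh\bV\simeq\bI$. By Lemma~\ref{lem:noise}(a), $\bU^\tp\be_t$ and $\bV^\tp\be_t$ are $\OP(p^{-1/2})$, so $\bU^\tp\by_t\simeq\bg_t$ and $\bV^\tp\by_t\simeq\bff_t$. The vectors $\by_t$, $\bg_t$ and $\bff_t$ have norm $\OP(1)$. Substituting in \eqref{eq:ls}, we obtain in turn
\begin{align*}
\wh\bff_t&\simeq\bO^\tp\bV^\tp\by_t\simeq\bO^\tp\bff_t\simeq\wh\bH^\tp\bff_t,&\wh\bV\wh\bff_t&\simeq\bV\bff_t,\\
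\wh\bg_t&\simeq\bH_A^\tp\bU^\tp(\by_t-\bV\bff_t)\simeq\bH_A^\tp\bg_t,&\wh\bU\wh\bg_t&\simeq\bU\bg_t .
\end{align*}
These are the four assertions.
\end{proof}

\subsection{Proof of the results in Section~\ref{sec:further}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $p_k\ge p_{-k}$, the result is Theorem~\ref{thm:local}. Suppose that $p_k<p_{-k}$, so that $K\ge2$. The term $1/(Tp_k)$ entered through \eqref{eq:N} and \eqref{eq:NJ}. For the first, \eqref{eq:Q} and \eqref{eq:prod} give
\[
\|\wh\bQ_{-k}\bU_{-k}\|^2=\prod_{j\ne k}\|(\wh\bQ_j-\bQ_j)\bU_j\|^2=\OP(1/p_k),
\]
so $\|\bN\|^2\|\bV_k^\tp\bN\|^2=\OP(\nu_k^2)$.

For the second, put $\wt\eta_j^2=p_j^{-1}+p_{-j}^{-2}$. We show that $\|\bV_j^\tp\wh\bU_j\|=\OP(\wt\eta_j)$, using the notation of the proof of Theorem~\ref{thm:global} for mode $j$. We have
\[
\bV_j^\tp\bC_Y=\bC_F(\bV_{-j}\otimes\bI_q)^\tp+\bV_j^\tp\bC_E,\qquad
\bC_Y(\bV_{-j}\otimes\bI_q)=\bV_j\bC_F+\bC_E(\bV_{-j}\otimes\bI_q).
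\]
Multiplying $\wh\bU_j\bD=\bC_Y\bC_Y^\tp\wh\bU_j$ by $\bV_j^\tp$ therefore gives
\[
\bV_j^\tp\wh\bU_j\bD=\bC_F\bC_F^\tp\bV_j^\tp\wh\bU_j+\bC_F\big\{\wh\bU_j^\tp\bC_E(\bV_{-j}\otimes\bI_q)\big\}^\tp+\bV_j^\tp\bC_E\bC_Y^\tp\wh\bU_j .
\]
By \eqref{eq:CE} and $\|\bC_Y\|=\OP(1)$, the last term is $\OP(p_j^{-1/2})$. By \eqref{eq:CE} and \eqref{eq:Q}, the matrix in braces has norm at most
\[
\|\bU_j^\tp\bC_E\|+\|\wh\bU_j-\bU_j\bH_{A,j}\|\,\|\bC_E(\bV_{-j}\otimes\bI_q)\|=\OP\big(p_j^{-1/2}+\eta_jp_{-j}^{-1/2}\big)=\OP(\wt\eta_j).
\]
Since $\|\bC_F\|=o_P(1)$ and $\|\bD^{-1}\|=\OP(1)$, the first term can be absorbed into the left side. Thus $\|(\wh\bQ_j-\bQ_j)\bV_j\|=\|\bV_j^\tp\wh\bU_j\|=\OP(\wt\eta_j)$.

This bound and $p_j\wt\eta_j^2\ge1$ are all that is needed to derive \eqref{eq:NJ} with $\wt\eta_j$ in place of $\eta_j$. As in \eqref{eq:prod}, $\prod_{j\ne k}\wt\eta_j^2\le1/p_{-k}+2^K/p_k^2$. Hence $\rho^2=\OP(\nu_k^2)$ in the proof of Theorem~\ref{thm:local}.
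\end{proof}

\begin{proof}[Proof of Claim~\ref{claim}]
(a) Assumption~\ref{a5}(b) was used only to obtain \eqref{eq:var}. The printed form, with $m$ and $n$ exchanged, still gives $\|\bC_E\|=\OP(T^{-1/2})$. It also controls the products of two factors in $\bC_G$ and $\bC_F$. What remains involves the noise part $\bzeta_t$ of $\bz_t$:
\[
\frac1T\sum_t\begin{pmatrix}\bg_t\\ \bff_t\end{pmatrix}\bzeta_t^\tp
=(\bU,\bV)^\tp\frac1T\sum_t\by_t\bzeta_t^\tp-\frac1T\sum_t(\bU,\bV)^\tp\be_t\bzeta_t^\tp .
\]
The first term is $\OP(T^{-1/2})$ by the printed form and Assumption~\ref{a5}(a). The second is $\OP(p^{-1/2})$, as in \eqref{eq:CE}. So \eqref{eq:var} holds with the rate $T^{-1/2}+p^{-1/2}$, and Lemma~\ref{lem:pert} still applies.

For $K\ge2$, the bounds \eqref{eq:two} are unchanged. The new contribution to $\rho^2$ has order $p^{-1}\|\bU_k^\tp\bN\|^2=\OP\{1/(Tp)\}$. Thus Theorem~\ref{thm:global} holds, and the other proofs apply as written. For $K=1$, we get $\|\wh\bU_1-\bU_1\bH_{A,1}\|=\OP(\delta)$. The proof of Theorem~\ref{thm:local} then gives $\rho=\OP(\delta)$, which suffices for Theorem~\ref{thm:factor}.

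(b) Take two vector threads of even dimensions $d_1=d_2^2$ and $d_2\to\infty$. For $m=1,2$, let $\ba_m,\bb_m$ be orthonormal vectors with entries $\pm d_m^{-1/2}$. Let $g_t,f_t^{(1)},f_t^{(2)},w_t$, $t\in[T]$, be independent standard normal variables, and let $\tau$ be a single independent uniform random sign. Define
\begin{align*}
\bx_t^{(1)}&=\sqrt{d_1}\,(\ba_1g_t+\bb_1f_t^{(1)})+\bb_1\alpha_t,&\alpha_t&=w_t-\tau g_t/\sqrt{d_2},\\
\bx_t^{(2)}&=\sqrt{d_2}\,(\ba_2g_t+\bb_2f_t^{(2)})+\ba_2\beta_t,&\beta_t&=\tau\big(w_t-f_t^{(1)}/\sqrt{d_1}\big).
\end{align*}
Each noise sequence is Gaussian, independent over time, and independent of the local factor of its thread. Its entries have variance at most $2/d_m$. Hence Assumptions~1--4 and 6 of \citet{Cen} hold in full. Assumption~\ref{a5}(a) holds because $\E\tau=0$. Given $\tau$, the variables at different times are independent and identically distributed, and
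\[
\E(\bx_t^{(1)}\beta_t\mid\tau)=\zero,\qquad\E(\bx_t^{(2)}\alpha_t\mid\tau)=\zero,\qquad
\E(\bx_t^{(1)}\bx_t^{(2)\tp}\mid\tau)=\big(\sqrt{d_1d_2}\,\ba_1-\tau\bb_1\big)\ba_2^\tp .
\]
The first two identities give the printed form of Assumption~\ref{a5}(b).

Consider thread~1. By the third identity and the law of large numbers, the squared sine of the angle between $\wh\bU_1$ and $\ba_1$ tends to $1/(1+d_2^3)$ as $T\to\infty$ with $d_2$ fixed. All observations of this thread lie in the plane spanned by $\ba_1$ and $\bb_1$. So $\wh\bV_1$ is the direction in that plane orthogonal to $\wh\bU_1$, and its angle to $\bb_1$ has the same sine. Now let $T\ge d_2^4$ grow sufficiently fast with $d_2$. With probability tending to one, both normalized squared loading errors exceed $1/(2d_2^3)$, whatever the alignment. The asserted rates $1/T$ and $1/d_1^2+1/T$ are at most $2/d_2^4$, so both fail.
\end{proof}

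\end{document}
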